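# The Exact Size of the Gap between Open-Loop and Closed-Loop Values in Stochastic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yong and Zhang found a stochastic control problem whose open-loop and closed-loop values differ. We determine exactly which dynamics allow this, among path dependent SDEs whose coefficients are bounded, Lipschitz in the path and continuous in the control. Over Borel path functionals with values in $[0,1]$, the largest difference between the two values equals the maximal probability of meeting a *critical time*. This is a time immediately after which noise is present and the Girsanov energy between actions is infinite. The largest difference is attained by an indicator function whose open-loop value is zero. As an application, we obtain two-dimensional state dependent examples with smooth coefficients, additive noise and drift control, whose gap is arbitrarily close to one.

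## 1. Introduction

Let $B$ be a $d$-dimensional Brownian motion, and let an $\mathbb R^n$-valued state evolve according to
$$X_t=x_0+\int_0^t b(s,X,\alpha_s)\,ds+\int_0^t\sigma(s,X,\alpha_s)\,dB_s,\qquad t\in[0,T].\tag{1.1}$$
The control $\alpha$ takes values in a set $A$, and the coefficients may depend on the past of $X$. Given a bounded Borel function $g$ of the path, one maximizes $\mathbb E[g(X)]$ over weak solutions. We write $V_0^o(g)$ for the value when $\alpha$ is adapted to $B$ (*open-loop*), and $V_0^c(g)$ for the value when $\alpha$ is adapted to $X$ (*closed-loop*). Yong–Zhang [13] showed that the identity
$$V_0^o(g)=V_0^c(g)\tag{1.2}$$
can fail. For which dynamics can it fail, and by how much?

Under continuity assumptions on the payoff, the usual formulations of the problem have the same value, see El Karoui–Tan [5]. The optimal feedback equation may then lack a strong solution, as in Wang–Zhang [10] and Cox–Robinson [2], but this alone does not separate the values. For Borel payoffs, [13] has results in both directions. For the state $(B,\,B+\int\alpha\,dt)$, it uses the equation of Tsirelson [9] to construct a payoff with values $0$ and $1$. On the other hand, it proves $V_0^c\le V_0^o$ when $\sigma$ is uncontrolled and $b=\sigma\lambda$, with $\sigma$ and $\lambda$ bounded and Lipschitz. It also asks for counterexamples that are state dependent or have control in the diffusion.

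Our purpose is to find the exact boundary between these results. Assume that $b,\sigma$ are bounded, Lipschitz in the path and continuous in the control. When $\sigma\sigma^\top$ does not depend on the action, let $\Lambda$ be the squared diameter of the set of available drifts, measured in units of the noise. Otherwise let $\Lambda=\infty$. Call $t<T$ *critical* if, on every right neighborhood of $t$, the integral of $\Lambda$ is infinite and the quadratic variation of $X$ is not constant. We prove that
$$\max_{g\ \mathrm{Borel},\ 0\le g\le1}\big[V_0^c(g)-V_0^o(g)\big]=\sup_{\text{weak solutions}}\mathbb P(X\text{ has a critical time}).\tag{1.3}$$
No ellipticity or convexity is assumed, and the diffusion may be controlled.

For instance, take $dX_t=\alpha_t\,dt+t^\kappa dB_t$ with $A=[0,1]$ and $\kappa\ge0$. Then (1.2) holds for all $g$ if $\kappa<1/2$, while some indicator has values $0$ and $1$ if $\kappa\ge1/2$. With $(T-t)^\kappa$ in place of $t^\kappa$, there is never a gap. We also show that, when the noise is nondegenerate in one fixed direction at positive times, the gap (1.3) is almost attained by a function of a single smooth time integral of $X$. This answers both parts of the question in [13, Remark 3.3(i)].

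The main work is the lower bound in (1.3). Just after a critical time, the controller can write arbitrarily many bits into the path, and the noise produces symbols that no controller can predict. The payoff asks these bits and symbols to obey a recursion that has no first step. Tsirelson's recursion in [9] is not suited to this generality, since a controller who acts on $\sigma$ can rotate the noise. We use instead a variant of his finite field "bricks", presented and simplified by Ceillier–Leuridan [1], with a coupling of the kind used by Émery–Schachermayer [6]. The idea of placing such a chain inside a diffusion goes back to Dubins–Feldman–Smorodinsky–Tsirelson [4]. What is new is that it can be done within an arbitrary prescribed control system, exactly when a critical time occurs. The upper bound extends the Girsanov argument of [13, Proposition 4.3].

We state the theorem in §2, construct the counterexamples in §3, and prove the matching upper bound in §4. Special cases and the state dependent examples are discussed in §5.

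## 2. The Problem Formulations

Let $\mathbb X=C([0,T];\mathbb R^n)$ with the uniform norm. A map $f$ on $[0,T]\times\mathbb X$ is *adapted* if it is Borel and $f(t,\mathbf x)=f(t,\mathbf x_{\cdot\wedge t})$. It is *simple* if moreover $f(t,\mathbf x)=f(t_i,\mathbf x)$ on each interval $[t_i,t_{i+1})$ of a finite deterministic partition. A *path stopping time* is a Borel map $\rho:\mathbb X\to[0,T]$ such that $\rho(\mathbf x')=\rho(\mathbf x)$ whenever $\mathbf x'=\mathbf x$ on $[0,\rho(\mathbf x)]$. Our standing assumptions are:

- $A$ is a nonempty Borel subset of a Euclidean space;
- $(b,\sigma):[0,T]\times\mathbb X\times A\to\mathbb R^n\times\mathbb R^{n\times d}$ is bounded, Borel, and adapted for each $a\in A$;
- $b,\sigma$ are continuous in $a$, and Lipschitz in $\mathbf x$ uniformly in $(t,a)$.

Put $c=\sigma\sigma^\top$ and fix a countable dense set $A_0\subset A$. A *feedback* is an adapted $A$-valued map $\phi$. We write $b^\phi(t,\mathbf x)=b(t,\mathbf x,\phi(t,\mathbf x))$, and similarly $c^\phi$. For any probability $P$ on $\mathbb X$, every feedback is a $dt\times dP$-a.e. limit of simple feedbacks.

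**Definition 2.1.** A *weak solution* is a filtered space $(\Omega,\mathbb F,\mathbb P)$ satisfying the usual conditions, with an $\mathbb F$-Brownian motion $B$, a progressive $A$-valued process $\alpha$, and a continuous $\mathbb F$-adapted process $X$ satisfying (1.1). It is *open-loop* (resp. *closed-loop*) if $\alpha$ is progressive for the augmented filtration of $B$ (resp. of $X$). As in [13], $V_0^o(g)$ and $V_0^c(g)$ are the suprema of $\mathbb E[g(X)]$ over these two classes.

By the Lipschitz condition, $(B,\alpha)$ determines $X$. In particular, the state of an open-loop solution is adapted to $B$.

For a nonnegative definite matrix $c$ with pseudoinverse $c^+$, let $|v|_c^2=v\cdot c^+v$ if $v\in\operatorname{Range}c$, and $|v|_c^2=\infty$ otherwise. Thus $v\cdot(c+\delta I)^{-1}v\uparrow|v|_c^2$ as $\delta\downarrow0$. Define
$$\Lambda(t,\mathbf x)=\begin{cases}\displaystyle\sup_{a,a'\in A}|b(t,\mathbf x,a)-b(t,\mathbf x,a')|^2_{c(t,\mathbf x,a)},&\text{if }c(t,\mathbf x,\cdot)\text{ is constant on }A,\\ \infty,&\text{otherwise.}\end{cases}\tag{2.1}$$
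Replacing $A$ by $A_0$ does not change $\Lambda$, so $\Lambda$ is adapted.

Let $[\mathbf x]$ be the uniform limit of the matrix-valued quadratic variation sums of $\mathbf x$ along the dyadic partitions, and $0$ if the limit does not exist. This is a Borel function of $\mathbf x$. For an Itô process with bounded coefficients, stopped or not, the sums converge a.s. to its quadratic variation.

**Definition 2.2.** A time $t\in[0,T)$ is *critical* for $\mathbf x$ if
$$\int_t^s\Lambda(r,\mathbf x)\,dr=\infty\quad\text{and}\quad[\mathbf x]_s\ne[\mathbf x]_t\qquad\text{for all }s\in(t,T].$$
Let $\mathcal C$ be the set of paths having a critical time. It is the projection of a Borel set, hence universally measurable. Put
$$p^*=\sup\{\mathbb P(X\in\mathcal C):\text{ all weak solutions}\}.$$

**Theorem 2.3.** *Under the standing assumptions:*

(i) *There is a Borel set $D\subset\mathbb X$ with $V_0^o(1_D)=0$ and $V_0^c(1_D)=p^*$.*

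(ii) *For every Borel $g:\mathbb X\to[0,1]$, we have $0\le V_0^c(g)-V_0^o(g)\le p^*$.*

*In particular, (1.2) holds for all bounded Borel $g$ if and only if $p^*=0$.*

We first reduce to a convenient class of closed-loop solutions. The canonical process on $\mathbb X$ is also denoted by $X$. A probability $P$ on $\mathbb X$ *solves* a feedback $\phi$ if $X_0=x_0$ a.s. and $M=X-X_0-\int b^\phi dt$ is a martingale with bracket $\int c^\phi dt$. Representing $M$ as a Brownian integral on an extension, we see that $P$ is the law of a closed-loop solution. Call $(P,\phi)$ *pure* if, in addition, every martingale of the augmented canonical filtration is a constant plus a stochastic integral with respect to $M$.

The next lemma uses classical extreme point arguments, see von Weizsäcker–Winkler [11] and Jacod–Yor [7]. We need the following theorem from [7]: a law that is extreme among those making a given continuous process $M$ a local martingale has the above representation property.

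**Lemma 2.4.** *For every weak solution, bounded Borel $g$ and $\varepsilon>0$, there is a pure pair $(P,\phi)$ with $E^P[g]\ge\mathbb E[g(X)]-\varepsilon$. Consequently, $V_0^c(g)$ is the supremum over all weak solutions.*

*Proof. Step 1.* Let $P_0$ be the law of $X$, and put $b_t=b(t,X,\alpha_t)$. Since $c(t,X,\alpha_t)$ is a.e. the left derivative of $\langle X\rangle$, it equals $\hat c(t,X)$ a.e. for some bounded adapted $\hat c$. Let $\hat b(t,X)$ be the conditional expectation of $b_t$ given $(t,X_{\cdot\wedge t})$ under $dt\times d\mathbb P$. Then $\hat b$ is the drift of $X$ in its own filtration.

Let $\Pi$ be the orthogonal projection on $\ker\hat c$. Computing $\int\Pi\,dX$ in both filtrations gives $\Pi(b_t-\hat b)=0$ a.e. So the conditional law of $\alpha_t$ is carried by the actions $a$ for which $c(\cdot,a)=\hat c$ and $b(\cdot,a)-\hat b\in\operatorname{Range}\hat c$.

The mean of a bounded random vector lies in the convex hull of any set in which it takes its values. Hence Carathéodory's theorem and measurable selection [8, Theorem 18.1] give feedbacks $\phi_0,\dots,\phi_n$, and an adapted set $G$ of full $dt\times dP_0$ measure, on which
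$$c^{\phi_i}=\hat c,\qquad b^{\phi_i}-b^{\phi_j}\in\operatorname{Range}\hat c,\qquad\hat b\in K:=\operatorname{conv}\{b^{\phi_0},\dots,b^{\phi_n}\}.\tag{2.2}$$

*Step 2.* Let $\mathcal M$ be the set of laws $Q$ under which $G$ has full $dt\times dQ$ measure and $X$ is an Itô process starting at $x_0$, with bracket $\int\hat c\,dt$ and drift in $K$. Then $P_0\in\mathcal M$. Membership in $\mathcal M$ is equivalent to two conditions:

- Almost surely $X_0=x_0$, $(t,X)\in G$ for a.e. $t$, and the dyadic sums converge uniformly to $\int\hat c\,dt$.
- For each $z\in\mathbb Q^n$ and $N\in\mathbb N$, the process $z\cdot X-\int\max_i z\cdot b^{\phi_i}dt$, stopped when $|X|\ge N$, is a supermartingale.

Testing at rational times against countable generating algebras, we get $\mathcal M=\{Q:E^Q[f_j]\le0,\ j\ge1\}$ for some bounded Borel functions $f_j$.

Give $\mathbb X$ a finer Polish topology, with the same Borel sets, in which $g$ and all $f_j$ are continuous [8, Theorem 13.11]. Then $\mathcal M$ is convex and weakly closed. Choose increasing sets $L_j$, compact in this topology, with $P_0(L_j^c)\le2^{-j}$, and put $\ell=\sum_{j\ge1}1_{L_j^c}$. The affine functional $Q\mapsto E^Q[g-\varepsilon\ell]$ is upper semicontinuous, and its superlevel sets are tight. Its maximizers therefore form a nonempty compact face of $\mathcal M$. By the Krein–Milman theorem, this face contains an extreme point $P$ of $\mathcal M$. Since $E^{P_0}[\ell]\le1$, we have $E^P[g]\ge E^{P_0}[g]-\varepsilon$.

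*Step 3.* Under $P$, write $dX=\beta\,dt+dM$ and $\beta=\sum_i\lambda_ib^{\phi_i}$, with adapted convex weights. Fix $i$ and put $v=\lambda_i(b^{\phi_i}-\beta)$. Then $\beta\pm v\in K$, and $v\in\operatorname{Range}\hat c$ by (2.2). Let $z=\hat c^+v/(1+|\hat c^+v|)$, and let $L$ be the martingale $\frac12\int z\cdot dM$, stopped when $|L|=\frac12$.

Under $(1\pm L_T)P$, the drift is $\beta\pm\hat cz/(2(1\pm L))$ before this stopping time and $\beta$ after it. It lies between $\beta-v$ and $\beta+v$, so both laws belong to $\mathcal M$. Extremality gives $L=0$, and hence $v=0$ a.e.

Thus $P$ solves the feedback $\phi$ that uses $\phi_i$ for the first $i$ with $\lambda_i>0$. Any law $Q\ll P$ under which $M$ is a local martingale belongs to $\mathcal M$. So $P$ is extreme among the local martingale laws of $M$, and $(P,\phi)$ is pure. ∎

**Lemma 2.5.** *Let $(P,\phi)$ be pure.*

(i) *Every $[0,T]$-valued stopping time of the augmented filtration is a.s. equal to a path stopping time.*

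(ii) *If $\rho\le\rho'$ are path stopping times and $\langle X\rangle_\rho=\langle X\rangle_{\rho'}$ a.s., then $X_{\cdot\wedge\rho'}=F(X_{\cdot\wedge\rho})$ a.s. for some Borel $F:\mathbb X\to\mathbb X$.*

(iii) *There is a path stopping time $\tau$ which is a.s. the first critical time on $\mathcal C$, and a.s. equal to $T$ off $\mathcal C$.*

*Proof.* All martingales are continuous and the initial $\sigma$-field is trivial. Hence all stopping times are predictable. A predictable time of an augmented filtration is a.s. equal to a predictable time of the raw one [3, IV.78], which gives (i).

For (ii), let $f$ be bounded and Borel, and let $N$ be the martingale with terminal value $f(X_{\cdot\wedge\rho'})$. Purity gives $f(X_{\cdot\wedge\rho'})=N_{\rho'}=N_\rho$. Being predictable, $N$ is indistinguishable from an adapted map. So $N_\rho$ is a.s. a Borel function of $X_{\cdot\wedge\rho}$, and (ii) follows.

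Finally, the set of critical times is progressive for the augmented filtration and is closed under decreasing limits. The début theorem and (i) give (iii). ∎

## 3. The Counterexamples

Fix a pure pair $(P,\phi)$, the time $\tau$ from Lemma 2.5, and a closed-loop solution $(\Omega,\mathbb F,\mathbb P,B,X,\alpha)$ with law $P$ and $\alpha_t=\phi(t,X)$. Put
$$\Gamma=\{\tau(X)<T\},\qquad\tau_h=(\tau+h)\wedge T.$$

A *variation* is a control $\gamma$ that equals $\alpha$ on $[0,\tau]$. It may be defined on any extension of the filtered space in which $B$ remains a Brownian motion. Its state $X^\gamma$ agrees with $X$ up to $\tau$, so $\tau(X^\gamma)=\tau(X)$. For two variations and $0<h'<h\le T$,
$$\mathbb E\Big[1_{\{\gamma=\gamma'\text{ on }(\tau_{h'},\tau_h]\}}\sup_{t\le\tau_h}\big(|X_t^\gamma-X_t^{\gamma'}|^2+|\langle X^\gamma\rangle_t-\langle X^{\gamma'}\rangle_t|^2\big)\Big]\le Ch',\tag{3.1}$$
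where $C$ depends only on $b,\sigma,T$. Here and below, equality of controls on an interval means equality a.e. To see (3.1), stop when the two controls begin to differ after $\tau_{h'}$, and apply the Burkholder–Davis–Gundy and Gronwall inequalities.

Our first lemma writes one bit into the path. It works whatever the controller did on a sufficiently short initial interval.

**Lemma 3.1.** *Let $h\in(0,T]$ and $\varepsilon\in(0,1)$. There are variations $\gamma^0,\gamma^1$ on $\Omega$ and a Borel map $R:\mathbb X\to\{0,1\}$, depending only on $\mathbf x_{\cdot\wedge\tau_h}$, with the following property. For all sufficiently small $h'>0$, every variation $\gamma$ satisfies*
$$\mathbb P\big(\Gamma,\ \gamma=\gamma^i\text{ on }(\tau_{h'},\tau_h],\ R(X^\gamma)\ne i\big)\le3\varepsilon,\qquad i=0,1.$$

*Proof.* At each $(t,\mathbf x)$ there is an $a\in A_0$ such that
$$c(\cdot,a)\ne c^\phi\qquad\text{or}\qquad|b^\phi-b(\cdot,a)|^2_{c^\phi}\ge\Lambda/8.\tag{3.2}$$
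If $\Lambda<\infty$, this follows from the triangle inequality. If $\Lambda=\infty$, then, as $b$ is bounded, some action satisfies $c(\cdot,a)\ne c^\phi$ or $b^\phi-b(\cdot,a)\notin\operatorname{Range}c^\phi$. Both conditions are open in $a$. Let $\tilde\phi$ be the feedback selecting the first element of $A_0$ that satisfies (3.2), and put $v=b^\phi-b^{\tilde\phi}$.

For $\delta\in(0,h)$, let $J=(\tau_\delta,\tau_h]$. Given a feedback $\phi'$ and a bounded adapted $\mathbb R^n$-valued map $z$, consider the statistics
$$S=\int_Jz\cdot(dX-b^{\phi'}dt)-\frac12\int_Jz\cdot c^{\phi'}z\,dt,\qquad\Delta=\sup_{t\in J}\Big|\langle X\rangle_t-\langle X\rangle_{\tau_\delta}-\int_{\tau_\delta}^tc^{\phi'}ds\Big|,$$
both zero if $J$ is empty. Let $E=\{S>\log(1/\varepsilon)\}\cup\{\Delta>0\}$.

First take $\phi'=\tilde\phi$ and $z=(c^\phi+\delta I)^{-1}v$. If $c^{\tilde\phi}\ne c^\phi$ on a non-null subset of $(\tau,\tau_h]$, then $\Delta>0$ for small $\delta$. On the rest of $\Gamma$, criticality and (3.2) give
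$$H_\delta:=\int_Jz\cdot v\,dt\ \uparrow\ \int_\tau^{\tau_h}|v|^2_{c^\phi}\,dt=\infty\qquad\text{as }\delta\downarrow0.$$
On that event $S\ge N+H_\delta/2$, where $N=\int_Jz\cdot dM$ has bracket $\langle N\rangle\le H_\delta$. The exponential martingale inequality gives $\mathbb P(N+\langle N\rangle/4<-r)\le e^{-r/2}$. Therefore $S\to\infty$ in probability there, and we can fix $\delta$ with $\mathbb P(\Gamma\setminus E)<\varepsilon$.

Now approximate $(\tilde\phi,z)$ a.e. by simple maps, keeping $z$ bounded. The statistics converge in probability, and $E$ is defined by strict inequalities. Hence $\mathbb P(\Gamma\setminus E)<\varepsilon$ for some simple pair $(\phi',z)$. For this pair, $\int_J z\cdot dX$ is a finite sum. Using $[\,\cdot\,]$ for the bracket, we can write $E=\{X_{\cdot\wedge\tau_h}\in E_0\}$, where the Borel set $E_0\subset\mathbb X$ is defined by the same formulas.

Let $\gamma^0=\alpha$. Let $\gamma^1$ equal $\alpha$ up to $\tau_\delta$ and $\phi'(t,X^{\gamma^1})$ afterwards. This is well defined, interval by interval, because $\phi'$ is simple. Along $X^{\gamma^1}$ we have $\Delta=0$ and $\mathbb E[e^S]=1$. Thus $\mathbb P(X^{\gamma^1}_{\cdot\wedge\tau_h}\in E_0)\le\varepsilon$.

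By inner regularity, there are compact sets $L_0\subset E_0$ and $L_1\subset E_0^c$ such that
$$\mathbb P\big(\Gamma,\ X^{\gamma^i}_{\cdot\wedge\tau_h}\notin L_i\big)\le2\varepsilon,\qquad i=0,1.$$
Choose $r>0$ with $2r\le\operatorname{dist}(L_0,L_1)$. Put $R(\mathbf x)=0$ if $\operatorname{dist}(\mathbf x_{\cdot\wedge\tau_h},L_0)<r$, and $R(\mathbf x)=1$ otherwise. By (3.1), the conclusion holds whenever $Ch'/r^2\le\varepsilon$. ∎

The second lemma extracts from the path a symbol that no controller can predict. The value $\partial$ indicates that the extraction failed.

**Lemma 3.2.** *Let $h\in(0,T]$, $\varepsilon>0$ and $q\in\mathbb N$. There is a Borel map $U:\mathbb X\to\{1,\dots,q\}\cup\{\partial\}$, depending only on $\mathbf x_{\cdot\wedge\tau_h}$, such that for all sufficiently small $h'>0$:*

(i) *Every weak solution $(\Omega',\mathbb F',\mathbb P',B',X',\alpha')$ satisfies*
$$\mathbb P'\big(U(X')=u\mid\mathcal F'_{\tau_{h'}(X')}\big)\le2/q,\qquad u=1,\dots,q.$$

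(ii) *Every variation $\gamma$ equal to $\alpha$ on $(\tau_{h'},\tau_h]$ satisfies*
$$\mathbb P\big(\Gamma\setminus\{U(X^\gamma)=U(X)\ne\partial\}\big)\le3\varepsilon.$$

*Proof.* On $\Gamma$, the matrix $\langle X\rangle_{\tau_h}-\langle X\rangle_\tau$ is a.s. nonzero. By Fubini's theorem, some fixed unit vector $e$ is a.s. outside its kernel on $\Gamma$. For a path $\mathbf x$, put $\mathbf y=\mathbf x_{\cdot\wedge\tau_h}$ and
$$C_t=e\cdot([\mathbf y]_t-[\mathbf y]_\tau)e,\qquad\theta(r)=\inf\{t\in[\tau,\tau_h]:C_t\ge r\},$$
with $\inf\emptyset=\infty$. Call $r>0$ *regular* if, along $X$, the function $\theta$ is a.s. differentiable at $r$ on $\{r<C_{\tau_h}\}$. Since $\theta$ is monotone, almost every $r$ is regular.

Fix a regular $r$ with $\mathbb P(\Gamma,\ C_{\tau_h}\le r)<\varepsilon$, and consider the set of paths
$$O=\big\{\tau+\delta<\theta(r),\quad r+\delta<C_{\tau_h},\quad\theta(r+\delta)-\theta(r)<\delta^{2/3}\big\}.$$
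Almost surely on $\{r<C_{\tau_h}\}$, we have $X\in O$ for all small $\delta$. So we can fix $\delta>0$ such that $r+\delta$ is regular and
$$\mathbb P(\Gamma,\ X\notin O)<2\varepsilon,\qquad\|b\|_\infty\delta^{1/6}\le\frac1{2q}.$$
On $O$ put $\xi(\mathbf x)=\delta^{-1/2}\,e\cdot(\mathbf x_{\theta(r+\delta)}-\mathbf x_{\theta(r)})$. Divide $\mathbb R$ into $q$ intervals, each of standard Gaussian measure at most $3/(2q)$, whose endpoints are not atoms of $\xi(X)$. On $O$, let $U$ be the index of the interval containing $\xi$. Off $O$, let $U=\partial$.

(i) Let $h'\le\delta$. Apply the Dambis–Dubins–Schwarz theorem to the martingale part of $e\cdot X'$ on $[\tau,\tau_h]$. On an extension, it gives a standard normal variable $N$, independent of $\mathcal F'_{\theta(r)}$, such that
$$|\xi(X')-N|\le\delta^{-1/2}\|b\|_\infty\delta^{2/3}\le\frac1{2q}\qquad\text{on }\{X'\in O\}.$$
So $U(X')=u$ forces $N$ into a fixed interval of Gaussian measure at most $2/q$. For $F\in\mathcal F'_{\tau_{h'}}$, the event $F\cap\{\tau_{h'}<\theta(r)\}$ belongs to $\mathcal F'_{\theta(r)}$ and contains $F\cap\{X'\in O\}$. Hence $\mathbb P'(F,\ U(X')=u)\le2\mathbb P'(F)/q$.

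(ii) If $C$ is changed by at most $\eta$ in the uniform norm, the new value of $\theta(r)$ lies between the old values of $\theta(r-\eta)$ and $\theta(r+\eta)$. The same holds at $r+\delta$, and both points are regular. Therefore, a.s. on $\{X\in O\}$, the value of $U$ is unchanged by sufficiently small uniform perturbations of $(X,\langle X\rangle)$ on $[0,\tau_h]$ that preserve $\tau$. The allowed size is random, but it does not depend on $\gamma$. Now (3.1) gives (ii) for small $h'$. ∎

We now assemble infinitely many such steps, accumulating at $\tau$ from the right.

**Example 3.3.** For $k\ge1$, let $\mathbb K_k$ be the field with $q_k=2^{2^k}$ elements. As sets, identify $\mathbb K_k$ with the strings of $2^k$ bits, and $\mathbb K_{k+1}$ with $\mathbb K_k^2$. A pair $w=(u,y)\in\mathbb K_{k+1}^2$, with $y=(y',y'')$ and $u=(u',u'')$, determines the polynomial
$$f_w(x)=y'+y''x+u'x^2+u''x^3$$
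over $\mathbb K_k$. Distinct pairs give polynomials that agree at no more than three points.

Put $s_1=T$. Given $s_k$, apply Lemma 3.1 exactly $2^k$ times, and then apply Lemma 3.2 once with $q=q_k$. Use $\varepsilon=4^{-k}$ throughout. The first application has $h=s_k$, and each later one takes the preceding $h'$ as its $h$. Call the last $h'$ by the name $s_{k+1}$, and choose it at most $s_k/2$.

Each application has an associated interval $(\tau_{h'},\tau_h]$. In forward time, *round* $k$ is the interval $(\tau_{s_{k+1}},\tau_{s_k}]$. It starts with a noise interval, which produces $U_k(\mathbf x)\in\mathbb K_k\cup\{\partial\}$. This is followed by $2^k$ bit intervals, whose readings form $Y_k(\mathbf x)\in\mathbb K_k$. Put $W_k=(U_k,Y_k)$ and
$$D_m=\big\{\mathbf x:\ U_k\ne\partial\text{ and }Y_k=f_{W_{k+1}}(U_k)\text{ for all }k\ge m\big\},\qquad D=\bigcup_{m\ge1}D_m.\tag{3.3}$$
Then $V_0^o(1_D)=0$ and $V_0^c(1_D)\ge P(\mathcal C)$.

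*Proof.* We start with the closed-loop value. Let $\rho_k$ be the end of the noise interval of round $k$. Put $u_k=U_k(X)$, replaced by $0$ if it equals $\partial$. This variable is computed from the reference solution $X$, and it is $\mathcal F_{\rho_k}$-measurable. For fixed $\omega$, the map
$$y_{k+1}\longmapsto y_k=f_{(u_{k+1},y_{k+1})}(u_k)\tag{3.4}$$
sends the uniform law on $\mathbb K_{k+1}$ to the uniform law on $\mathbb K_k$. Kolmogorov's theorem therefore gives, on $\Omega\times\prod_k\mathbb K_k$, variables $y_k$ that satisfy (3.4) and are each uniform given $\omega$. The conditional law of $(y_j)_{j\ge k}$ depends only on $(u_j)_{j\ge k}$.

Enlarge the filtration by revealing $y_k$ at time $\rho_k$. Given $\omega$, the law of the variables revealed by time $t$ is $\mathcal F_t$-measurable. So the enlarged past at time $t$ is conditionally independent of $\mathcal F_T$ given $\mathcal F_t$, and $B$ remains a Brownian motion.

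Define a variation $\gamma$ as follows. On each bit interval of round $k$, use the associated control $\gamma^i$, where $i$ is the corresponding bit of $y_k$. Elsewhere use $\alpha$. By Lemmas 3.1 and 3.2,
$$\mathbb P\big(\Gamma,\ W_k(X^\gamma)\ne(u_k,y_k)\big)\le3(2^{k+1}+1)4^{-k}.$$
The Borel–Cantelli lemma and (3.4) show that $X^\gamma\in D$ a.s. on $\Gamma$. Lemma 2.4 gives $V_0^c(1_D)\ge\mathbb P(\Gamma)=P(\mathcal C)$.

We turn to the open-loop value. From now on, $(B,X,\alpha)$ denotes an arbitrary open-loop solution and $\tau=\tau(X)$. Both $X$ and $\alpha$ are nonanticipative Borel functionals of $B$, up to null sets. Take an independent Brownian motion $\bar B$, and let $\mathbb H$ be the augmented filtration of $(B,\bar B)$.

Obtain $B^N$ from $B$ by replacing its increments on $(\tau,\tau_{s_N}]$ with those of $\bar B$. Then $B^N$ is an $\mathbb H$-Brownian motion. Applying the same functionals to $B^N$ gives a second weak solution $X^N$ in the filtration $\mathbb H$. It agrees with $X$ up to $\tau$, so $\tau(X^N)=\tau$. Write $W_k=W_k(X)$ and $W_k^N=W_k(X^N)$, and likewise for $U_k$.

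Let $N>m$. Suppose that $X,X^N\in D_m$ and $W_m=W_m^N$. Then one of two things happens.

*Case 1: $W_N=W_N^N$.* Up to time $\tau_{s_N}$, the two states are conditionally independent given $\mathcal H_\tau$. By Lemma 3.2(i),
$$\mathbb P(U_N=U_N^N\ne\partial)\le2/q_N.$$

*Case 2: $W_{k+1}\ne W_{k+1}^N$ and $W_k=W_k^N$ for some $m\le k<N$.* By (3.3), $U_k$ is a root of the nonzero polynomial $f_{W_{k+1}}-f_{W_{k+1}^N}$. This polynomial is known at time $\tau_{s_{k+1}}$ and has at most three roots. By Lemma 3.2(i), applied in $\mathbb H$, this has probability at most $6/q_k$.

It follows that
$$\mathbb P\big(X\in D_m,\ X^N\in D_m,\ W_m=W_m^N\big)\le\frac2{q_N}+\sum_{k\ge m}\frac6{q_k}.\tag{3.5}$$
As $N\to\infty$, $B^N\to B$ uniformly, and all these processes have the same law. Approximating by continuous functions in $L^1$ of Wiener measure, we get $F(B^N)\to F(B)$ in $L^1$ for every bounded Borel $F$. Since $W_m$ takes finitely many values, the left side of (3.5) tends to $\mathbb P(X\in D_m)$. Thus
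$$\mathbb P(X\in D_m)\le6\sum_{k\ge m}q_k^{-1}.$$
The sets $D_m$ increase while the bound tends to zero. Hence $\mathbb P(X\in D)=0$. ∎

## 4. The Upper Bound

We now show that open-loop controls lose nothing on paths without a critical time.

**Proposition 4.1.** *Let $(P,\phi)$ be pure and let $g:\mathbb X\to[0,1]$ be Borel. Then $V_0^o(g)\ge E^P[g\,1_{\{\tau=T\}}]$.*

*Proof. Step 1.* For stopping times $\rho\le\rho'\le\tau$, call $[\rho,\rho')$ *quiet* if $\langle X\rangle_\rho=\langle X\rangle_{\rho'}$ a.s., and *tame* if $\int_\rho^{\rho'}\Lambda\,dt\le1$ a.s. We claim that $[0,\tau)$ is a.s. a disjoint union of countably many intervals, each quiet or tame.

Let $\mathcal S$ be the family of stopping times $\eta\le\tau$ for which $[0,\eta)$ has such a decomposition. It contains $0$ and is closed under countable suprema. Indeed, given $\eta_1,\eta_2,\ldots\in\mathcal S$, remove from the intervals for $\eta_j$ their parts before $\eta_1\vee\dots\vee\eta_{j-1}$. Hence $\eta=\operatorname{ess\,sup}\mathcal S$ belongs to $\mathcal S$. So do
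$$\tau\wedge\inf\{t>\eta:\langle X\rangle_t\ne\langle X\rangle_\eta\}\qquad\text{and}\qquad\tau\wedge\inf\Big\{t>\eta:\int_\eta^t\Lambda\,ds>1\Big\},$$
and therefore both equal $\eta$.

On $\{\eta<\tau\}$ we thus have $\langle X\rangle_t\ne\langle X\rangle_\eta$ and $\int_\eta^t\Lambda\,ds>1$ for all $t>\eta$. The latter forces all these integrals to be infinite. So $\eta$ is critical, which contradicts $\eta<\tau$. This proves the claim.

*Step 2.* Write the intervals as $I_k=[\rho_k,\rho_k')$, with path stopping times as endpoints. Let $\mathbb X_0$ be a Borel set of full measure on which they partition $[0,\tau)$. Fix $\delta>0$ and $a_*\in A$.

If $I_k$ is quiet, take $F_k$ from Lemma 2.5(ii) and put $\phi^k(t,\mathbf x)=\phi(t,F_k(\mathbf x_{\cdot\wedge\rho_k}))$ for $t\ge\rho_k$. Then $\phi^k=\phi$ on $I_k$ a.s.

If $I_k$ is tame, then a.e. on $I_k$ the matrix $c$ does not depend on the action, and all drift differences lie in its range. By dominated convergence, with $\Lambda$ as the bound, there is a simple feedback $\phi^k$ with
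$$E^P\int_{I_k}|b^{\phi^k}-b^\phi|^2_{c^\phi}\,dt\le2^{-k}\delta^2.$$

Let $\phi'(t,\mathbf x)=\phi^k(t,\mathbf x)$ for the first $k$ with $t\in I_k(\mathbf x)$, and let $\phi'=a_*$ if there is none. This is a feedback, and it has the following property.

> (∗) If $\mathbf x,\mathbf x'\in\mathbb X_0$ agree on $[0,t]$ and $t<\tau(\mathbf x)$, then $\phi'(\cdot,\mathbf x)=\phi'(\cdot,\mathbf x')$ on some right neighborhood of $t$.

Indeed, $t$ belongs to the same $I_k$ for both paths. The values of $\phi^k$ just after $t$ are determined by the path up to $t$.

*Step 3.* Put $v=(b^{\phi'}-b^\phi)1_{[0,\tau)}$ and $H_t=\int_0^t|v|^2_{c^\phi}ds$, so that $E^P[H_T]\le\delta^2$. Let $\zeta\le\tau$ be a path stopping time that is a.s. equal to $\tau\wedge\inf\{t:H_t\ge\delta\}$. Define
$$\frac{dQ}{dP}=\exp\Big(\int_0^\zeta(c^\phi)^+v\cdot dM-\frac12H_\zeta\Big).$$
Since $H_\zeta\le\delta$, this is a probability equivalent to $P$, and
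$$P(\zeta<\tau)\le\delta,\qquad E^P\Big|\frac{dQ}{dP}-1\Big|\le\sqrt{e^\delta-1}.\tag{4.1}$$

By Girsanov's theorem, $Q$ solves the feedback that equals $\phi'$ before $\zeta$ and $\phi$ afterwards. Realize $Q$ as a weak solution, and change its control to $a_*$ from time $\zeta$ on. The resulting state $X'$ is governed by the feedback $\phi''$ that equals $\phi'$ before $\zeta$ and $a_*$ afterwards. By (4.1),
$$\mathbb E[g(X')]\ge E^Q[g\,1_{\{\zeta=T\}}]\ge E^P[g\,1_{\{\tau=T\}}]-\delta-\sqrt{e^\delta-1}.\tag{4.2}$$

*Step 4.* We show that this solution is open-loop. Following Yamada–Watanabe [12], take two copies $X',X''$ that are conditionally independent given the driving Brownian motion $B$. Both solve the equation with feedback $\phi''$, in a common filtration. Let $\eta$ be the supremum of the times $t\le T$ such that their controls agree a.e. on $[0,t]$. This is a stopping time, and Gronwall's inequality gives $X'=X''$ on $[0,\eta]$.

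Suppose $\eta<T$. If $\eta\ge\zeta(X')$, both controls equal $a_*$ from then on. Otherwise $\eta$ precedes $\zeta$ for both copies. Each copy agrees up to its time $\zeta$ with a path in $\mathbb X_0$, so (∗) shows that the controls agree beyond $\eta$. Both cases contradict the definition of $\eta$.

Thus $X'=X''$, and $X'$ is a function of $B$. Since $B$ is a Brownian motion in a filtration to which $X'$ is adapted, $X'$ is adapted to the augmented filtration of $B$. So the control $\phi''(t,X')$ is open-loop. Letting $\delta\to0$ in (4.2) completes the proof. ∎

*Proof of Theorem 2.3.* Lemma 2.4 gives $V_0^o\le V_0^c$. For $0\le g\le1$ and every pure pair, Proposition 4.1 gives
$$E^P[g]\le V_0^o(g)+P(\mathcal C)\le V_0^o(g)+p^*.$$
Together with Lemma 2.4, this proves (ii).

For each $j\ge1$, choose a weak solution and a Borel subset of $\mathcal C$ to which it gives probability greater than $p^*-1/j$. Lemma 2.4 yields a pure pair with $P(\mathcal C)>p^*-2/j$. Let $D^{(j)}$ be the corresponding set from Example 3.3, and put $D=\bigcup_jD^{(j)}$. Then $V_0^o(1_D)=0$ and $V_0^c(1_D)\ge p^*$. By (ii), equality holds. ∎

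## 5. Some Further Discussions

In [13, Example 3.2], we have $b=(0,a)^\top$ and $\sigma=(1,1)^\top$. So $\Lambda\equiv\infty$ and $p^*=1$. In [13, Proposition 4.3], we have $\Lambda\le4\|\lambda\|_\infty^2$, so $p^*=0$. The following special cases are read off from Definition 2.2 in the same way.

**Corollary 5.1.** (i) *Let $dX_t=\alpha_tdt+\sigma(t)dB_t$ be scalar, with $A=[0,1]$ and $\sigma$ bounded, Borel and a.e. positive. If every $t\in[0,T)$ has a right neighborhood on which $\sigma^{-2}$ is integrable, then (1.2) holds for all bounded Borel $g$. Otherwise $p^*=1$.*

(ii) *Under the standing assumptions, suppose that $\sigma$ is continuous in $t$ and that $c(0,x_0,\cdot)$ is not constant. Then $p^*=1$.*

*Proof.* In (i), $\Lambda=\sigma^{-2}$ and $\langle X\rangle$ is strictly increasing. In (ii), $\Lambda=\infty$ near time zero, and some constant control has nonzero diffusion there. For this control, time $0$ is critical. ∎

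Every value of $p^*$ in $(0,1)$ also occurs. Take $x_0=0$, $A=[0,1]$, a level $l>0$, and
$$dX^1=dB,\qquad dX^2=\alpha\,\big[(X^1-l)^+\wedge1\big]\,dt.$$
Then $\Lambda$ is infinite when $X^1>l$ and zero otherwise, so $p^*=\mathbb P(\max_{t\le T}B_t>l)$.

Our last result removes the path dependence of the payoff, at the cost of one extra coordinate and an arbitrarily small error.

**Theorem 5.2.** *In addition to the standing assumptions, suppose that for some $e\in\mathbb R^n$ and every $s\in(0,T)$, the function $|\sigma^\top e|$ is bounded away from zero on $[s,T]\times\mathbb X\times A$. Then for each $\varepsilon>0$ there are $\psi\in C_b^\infty([0,T]\times\mathbb R^n)$ and a compact set $L\subset\mathbb R$ such that*
$$g(\mathbf x)=1_L\Big(\int_0^T\psi(t,\mathbf x_t)\,dt\Big)\quad\text{satisfies}\quad V_0^o(g)\le\varepsilon,\quad V_0^c(g)\ge p^*-\varepsilon.$$

*Proof.* We record the path in the digits of the integral. Enumerate as $(t_k,e_k,y_k)$ the rational triples in $(0,T)\times\mathbb R^n\times\mathbb R$ for which $|\sigma^\top e_k|$ is bounded away from zero on $[t_k/2,T]$. For each rational time, the eligible vectors span $\mathbb R^n$. So the digits $d_k(\mathbf x)=1_{\{e_k\cdot\mathbf x_{t_k}>y_k\}}$ separate paths.

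We first show that, for each $k$,
$$\lim_{r\downarrow0}\ \sup_{\text{weak solutions}}\mathbb P(|e_k\cdot X_{t_k}-y_k|\le r)=0.\tag{5.1}$$
Put $Y=e_k\cdot X-y_k$ and $s=t_k$. For $s/2\le t<t'\le s$, consider $Y_t$ plus the martingale increment of $Y$ over $[t,t']$. Its conditional second moment is at least a constant times $Y_t^2+t'-t$. Its conditional fourth moment is at most a constant times the square of this quantity. The drift contributes $O(t'-t)$. By the Paley–Zygmund inequality, there is $\kappa\in(0,1)$, independent of the solution, such that
$$\mathbb P\big(|Y_{t'}|\le\kappa\sqrt{t'-t}\ \big|\ \mathcal F_t\big)\le1-\kappa\qquad\text{if }t'-t\le\kappa.$$

Given $N\in\mathbb N$ and $K>0$, choose $\kappa\wedge(s/2)\ge\delta_0>\dots>\delta_N>0$ with $2K\sqrt{\delta_j}\le\kappa\sqrt{\delta_{j-1}-\delta_j}$. Suppose $|Y_s|\le K\sqrt{\delta_N}$. Then either $|Y_{s-\delta_j}|\le2K\sqrt{\delta_j}$ for all $1\le j\le N$, or $|Y_s-Y_{s-\delta_j}|>K\sqrt{\delta_j}$ for some such $j$. Hence
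$$\mathbb P\big(|Y_s|\le K\sqrt{\delta_N}\big)\le(1-\kappa)^N+CN/K^2.$$
Taking first $N$ and then $K$ large proves (5.1).

By (5.1) and the boundedness of the coefficients, there are $r_k>0$ and an open interval $J_k\subset(0,T)$ containing $t_k$ such that every weak solution satisfies
$$\mathbb P\big(|e_k\cdot X_t-y_k|\le r_k\text{ for some }t\in J_k\big)\le2^{-k-1}\varepsilon.\tag{5.2}$$
Let $\chi_k$ be a smooth probability density with compact support in $J_k$. Let $\vartheta_k$ be smooth, equal to $0$ on $(-\infty,-r_k]$ and to $1$ on $[r_k,\infty)$. Put
$$\psi(t,x)=\sum_kh_k\,\chi_k(t)\,\vartheta_k(e_k\cdot x-y_k),\qquad\Phi(\mathbf x)=\sum_kh_k\,d_k(\mathbf x).$$
Here $0<h_{k+1}\le h_k/3$, and $h_k$ is so small that the $k$-th term of $\psi$ has $C^k$ norm at most $2^{-k}$. Then $\psi\in C_b^\infty$, and $\Phi$ is Borel and injective. By (5.2) and continuity of paths, every weak solution satisfies
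$$\mathbb P\Big(\int_0^T\psi(t,X_t)\,dt\ne\Phi(X)\Big)\le\varepsilon/2.\tag{5.3}$$

Take $D$ from Theorem 2.3. The set $\Phi(D)$ is Borel, as an injective Borel image [8, Theorem 15.1 and Corollary 15.2]. By inner regularity, some compact $L\subset\Phi(D)$ and some closed-loop solution satisfy $\mathbb P(\Phi(X)\in L)>p^*-\varepsilon/2$. For every open-loop solution, $\mathbb P(\Phi(X)\in L)\le\mathbb P(X\in D)=0$. Now (5.3) gives both bounds. ∎

**Corollary 5.3.** *For each $\varepsilon>0$, there are $\psi\in C_b^\infty$ and a compact $L\subset\mathbb R$ such that the two-dimensional state dependent problem*
$$dX_t=\alpha_t\,dt+t\,dB_t,\qquad dZ_t=\psi(t,X_t)\,dt,\qquad X_0=Z_0=0,\qquad A=[0,1],$$
*with payoff $1_L(Z_T)$ has $V_0^o\le\varepsilon$ and $V_0^c\ge1-\varepsilon$. The same holds, for a suitable $\psi$ and $L$, with $dX_t=\alpha_t\,dB_t$ and $A=[1,2]$.*

*Proof.* In both cases, the equation for $X$ has $p^*=1$ by Corollary 5.1. Apply Theorem 5.2, and note that $(X,Z)$ and $X$ generate the same filtration. ∎

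**Remark 5.4.** Theorem 2.3 concerns all Borel functionals of the path, and Theorem 5.2 adds a coordinate to the system. We do not characterize the systems for which (1.2) holds for all payoffs $g(X_T)$ of the original state. For that smaller class of payoffs, our results show only that $p^*=0$ is sufficient.
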